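\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\U}{\mathcal U}

\title{\bf A Mean-Lag Criterion for Solving Cocoercive Problems\\ via Linear Vector Assembly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selector-Anchored Diffusion with Local Innovation (D+LI) is known to solve semi-algebraic potential problems with a fixed number $T$ of communication rounds per step. We determine what happens when the potential is replaced by cocoercivity, under which the full-information iteration still converges. For a stable, linear, time-invariant assembly layer, let $\tau_{ij}$ be the mean lag with which agent $i$ reads block $j$. We prove that small constant projected steps solve every cocoercive problem on a compact convex product set if and only if $\tau_{ij}=a_i+b_j$ for some vectors $a,b$. Necessity is witnessed, for each number of agents, by one explicit semi-algebraic cocoercive game with a unique equilibrium. On this game, every layer with non-additive lags has periodic orbits arbitrarily near the equilibrium, for every stepsize. The lags of D+LI are non-additive on every connected undirected graph and for every $T$, so no timescale separation restores convergence. The same game defeats consensus gradient play and cyclic block updates. Finally, for a fixed graph and stepsize, the worst-case residual of D+LI over cocoercive maps after $K$ steps has exact order $K^{-1/2}+\sigma^T$, where $\sigma$ is the inner contraction factor.
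\end{abstract}

\section{Introduction}
When each agent owns one block of a decision vector, it must compute its update from imperfect copies of the other blocks. Vieira Fernandes and Santos Silva~\cite{dli} treat the production of these copies as a separate layer, D+LI, which runs $T$ warm-started diffusion rounds between projected steps. For semi-algebraic potentials they show that a suitable stepsize and a finite $T$ give exact convergence. For maps without a potential they bound the assembly error and leave convergence of the decisions open.

The natural class in which to settle this question is that of cocoercive maps. It contains the gradients of smooth convex functions and the residuals of nonexpansive operators, and the full-information iteration converges on it. Warm starting makes the assembly error an exponentially small multiple of the recent steps, so one might expect a large $T$ to suffice. We show that it does not, even if $T$ and the stepsize are tuned to the problem. We then identify exactly which linear layers do suffice. The answer depends only on the first moments of their impulse responses, and it does not depend on their contraction factors.

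\subsection{Related Work and Positioning}
Constant-step guarantees for Nash equilibrium seeking under partial-decision information typically assume strong or restricted strong monotonicity~\cite{tsn,bbg}. Gadjov and Pavel~\cite{gp} treat monotone games when the pseudo-gradient is inverse Lipschitz or its extension to the space of estimates is monotone. For merely monotone games, Tatarenko and Nedi\'c~\cite{tn} obtain a gap of order $k^{-1/2+\epsilon}$. For nonexpansive operators, Chow, Wu and Yin~\cite{cwy} prove convergence of cyclic block updates with diminishing steps, and with constant steps under quasi-strong monotonicity. ARock~\cite{arock} tolerates delays that are independent of the updated block. These works give sufficient conditions. We give a necessary and sufficient one, together with a single game on which no constant stepsize works when it fails.

Several ingredients are classical. A fixed relative error can destroy the convergence of the proximal point method~\cite{ss}, and planar rotations are the standard hard instances for that method~\cite{gy}. Here, however, the errors are dictated by the protocol, and one semi-algebraic game must serve for all protocols and stepsizes. Our positive result starts from the usual device of applying monotonicity to consecutive iterates~\cite{bl}. Compensating lag by extrapolation is familiar from reflected gradient methods~\cite{mal} and dynamic consensus~\cite{kia}.

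We prove the following.
\begin{itemize}
\item One semi-algebraic cocoercive $N$-player game produces periodic orbits in every linear time-invariant scheme of Section~\ref{sec:defs} whose mean lags are non-additive (Theorem~\ref{thm:game}).
\item Additivity is necessary and sufficient for a stable linear layer to solve all cocoercive problems on compact convex product sets with a constant stepsize (Theorem~\ref{thm:criterion}).
\item D+LI is never additive. Its finite-budget convergence theorem therefore has no counterpart for semi-algebraic cocoercive games (Lemma~\ref{lem:lag}, Corollary~\ref{cor:dli}).
\item Over cocoercive block maps, the worst-case residual of D+LI is of order $K^{-1/2}+\sigma^T$, with constants depending on the graph, its weights and the stepsize (Theorem~\ref{thm:floor}).
\end{itemize}

\section{Problem Formulation}
There are $N\ge2$ agents. Agent $i$ owns $u_i\in\U_i\subset\mathbb R^{d_i}$ and can evaluate the block $g_i$ of a map $g=(g_1,\dots,g_N)$. We write $|\cdot|$ for the Euclidean norm and $\U:=\U_1\times\dots\times\U_N$.

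\begin{assumption}[Cocoercive problem]\label{ass:coco}
Each $\U_i$ is nonempty, compact and convex, and $g$ is $1$-cocoercive on $\U$. Here $c$-cocoercive means that
\[
\langle g(u)-g(u'),u-u'\rangle\ge c\,|g(u)-g(u')|^2\qquad\text{for all }u,u'.
\]
\end{assumption}

The value $c=1$ is a normalization, and it makes $g$ $1$-Lipschitz. The solution set
\[
\U^\star:=\{u\in\U:\ 0\in g(u)+N_\U(u)\}
\]
is nonempty and consists of the fixed points of $G(u):=\proj_\U(u-\eta g(u))$. For $0<\eta<2$ the map $G$ is averaged, so its iterates converge to a solution.

We call the problem a \emph{game} if $g_i=\nabla_{u_i}J_i$ for costs $J_i$ that are convex and continuously differentiable in $u_i$. In that case $\U^\star$ is the set of Nash equilibria.

At step $k$, agent $i$ holds a copy $s_i^k=(s_{i1}^k,\dots,s_{iN}^k)$ of the decision vector. As in~\cite{dli}, it updates
\begin{equation}\label{eq:outer}
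u_i^{k+1}=\proj_{\U_i}\bigl(u_i^k-\eta v_i^k\bigr),\qquad v_i^k:=g_i\bigl(\proj_\U s_i^k\bigr).
\end{equation}
The iteration \emph{solves} the problem if $\dist(u^k,\U^\star)\to0$ from every $u^0\in\U$ and every initial state of the layer that produces the copies.

\section{Linear Assembly Layers and Their Mean Lags}
\subsection{Definitions}\label{sec:defs}
A \emph{linear assembly layer} consists of one real, finite-dimensional, exponentially stable, linear time-invariant (LTI) system for each owner $j$. This system acts identically on each coordinate of its input $u_j^k$ and has outputs $s_{1j}^k,\dots,s_{Nj}^k$. Its transfer functions $h_{ij}(z)=\sum_{m\ge0}h_{ij}^m z^{-m}$ satisfy $h_{ij}(1)=1$, so constant blocks are copied exactly in the limit.

Define the \emph{mean lags} and the \emph{round-trip lags} by
\begin{equation}\label{eq:lags}
\tau_{ij}:=-h_{ij}'(1)=\sum_{m\ge0}m\,h_{ij}^m,\qquad
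\chi_{ij}:=\tau_{ij}+\tau_{ji}-\tau_{ii}-\tau_{jj}.
\end{equation}
The lags are \emph{additive} if there are real numbers $a_i,b_j$ with $\tau_{ij}=a_i+b_j$ for all $i,j$, including $i=j$. Additive lags have $\chi_{ij}=0$ for all $i,j$.

Our negative result covers a larger class. A \emph{linear scheme} has, for each $j$, a real finite-dimensional LTI system that acts identically on each coordinate. Its input is $v_j^k=g_j(s_j^k)$, and its outputs $u_j^k$ and $s_{ij}^k$ have transfer functions $-1/p_j(z)$ and $-h_{ij}(z)/p_j(z)$. We require that $p_j$ and $h_{ij}$ be analytic at $z=1$, with
\[
p_j(1)=0,\qquad p_j'(1)=1/\eta_j>0,\qquad h_{ij}(1)=1.
\]
The lags are again $\tau_{ij}:=-h_{ij}'(1)$. While the projections are inactive, a layer coupled to \eqref{eq:outer} is a linear scheme with $p_j(z)=(z-1)/\eta$.

\subsection{The D+LI Layer}
\begin{assumption}[Network]\label{ass:graph}
$L$ is the Laplacian of a connected undirected graph on the agents, and $W:=I-\alpha L$ with $0<\alpha<1/\lambda_{\max}(L)$.
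\end{assumption}

Let $e_j$ be the $j$-th basis vector of $\mathbb R^N$, and put $A_j:=W-e_je_j^\top$. For each coordinate of block $j$, one D+LI round maps the vector $s$ of its $N$ copies to $A_js+e_ju_j$. Since $(I-A_j)\one=e_j$, running $T$ warm-started rounds gives
\begin{equation}\label{eq:dli}
s_{\cdot j}^k=\one u_j^k+A_j^{T}\bigl(s_{\cdot j}^{k-1}-\one u_j^k\bigr).
\end{equation}
Here $A_j^T$ is a matrix power, and $s^{-1}$ is the initial state. By \cite[Lemma~1 and Remark~3]{dli}, $\sigma:=\max_j\|A_j\|_2<1$. Thus \eqref{eq:dli} is a linear assembly layer with
\begin{equation}\label{eq:dlilag}
h_{\cdot j}(z)=(I-z^{-1}A_j^T)^{-1}(I-A_j^T)\one,\qquad
\tau_{\cdot j}=\sum_{m\ge1}A_j^{mT}\one .
\end{equation}
The variant with \emph{exact local substitution} evaluates $g_j$ at the true own block, which replaces $h_{jj}$ by $1$.

\begin{lemma}[Round-trip lags of D+LI]\label{lem:lag}
Under Assumption~\ref{ass:graph}, there is $c>0$, depending only on $W$, such that
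\[
\sum_{i,j}\chi_{ij}\ge c\,\sigma^T>0\qquad\text{for every }T\ge1,
\]
with or without exact local substitution.
\end{lemma}
Appendix~\ref{app:lag} proves this by a renewal argument.

\section{The Mean-Lag Criterion}
\subsection{A Test Game}\label{sec:game}
Identify $\mathbb C$ with $\mathbb R^2$. For $(\xi,\zeta)\in\mathbb C\times\mathbb R$, let $t$ be the projection of $\zeta$ onto $[0,1/16]$, and let $\Pi_t$ be the projection onto the centered disk of radius $t^4$. Define
\begin{equation}\label{eq:f}
f(\xi,\zeta):=\Bigl((\ii t+t^2)\,\Pi_t\xi+\xi-\Pi_t\xi,\ \ t^6+\zeta-t\Bigr).
\end{equation}
Inside the horn $|\xi|\le t^4$, this map rotates at rate $t$, damps at rate $t^2$, and lowers the height $\zeta$ with force $t^6$. Near the tip of the horn, a very small disagreement between agents can overcome both the damping and the downward force. The following game turns a lag mismatch into the two forces that are needed.

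A \emph{component} is specified by a sign $\varsigma\in\{\pm1\}$, a scale $\beta>0$, and three roles: a driver, a reference and a marker. The reference differs from the other two agents, while the marker may coincide with the driver. Within a component we label the driver $1$, the reference $2$, and the marker $j\in\{1,3\}$. The variables are distributed as follows.
\begin{itemize}
\item Agent $1$ owns $x_1=(\xi_1,\zeta_1)\in\mathbb C\times\mathbb R$.
\item Agent $2$ owns $x_2=(\xi_2,\zeta_2)\in\mathbb C\times\mathbb R$, together with $y\in\mathbb C$ and $\omega\in\mathbb R$.
\item If $j=3$, agent $3$ owns $\xi_3\in\mathbb C$.
\end{itemize}
Let $w$ be the vector with entries $w_n:=\xi_n-\xi_2$ for $n\in\{1,j\}$, and let $\mathcal K:=\{(x,v)\in\mathbb C\times\mathbb R:|x|\le v\}$. For a small constant $\varepsilon>0$, set
\begin{align*}
\psi(w,y)&:=\frac{|w_j-y|^2\,\Im(\bar w_1y)}{|w|^2+|y|^2},\qquad \psi(0,0):=0,\\
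\Phi_0(w,y)&:=\tfrac12|w|^2+\tfrac12|w_j-y|^2+\varsigma\varepsilon\,\psi(w,y),\\
\Phi&:=\Phi_0(w,y)+\tfrac12(\zeta_1-\zeta_2)^2
+\tfrac12\dist\bigl((w_j-y,\ \zeta_1-\omega),\mathcal K\bigr)^2+\tfrac12\min\{\omega,0\}^2 .
\end{align*}
The driver has cost $\beta\bigl(\Phi+\varepsilon\langle f(x_2),x_1\rangle\bigr)$. The other agents of the component have cost $\beta\Phi$.

\begin{lemma}[Regularity of the components]\label{lem:reg}
There are absolute constants $\varepsilon,\beta_0>0$ such that every component with $\beta\le\beta_0$ is a game whose map $g$ is semi-algebraic and globally $1$-cocoercive. Moreover, $g(0)=0$ and $\langle g(u),u\rangle>0$ for $u\ne0$.
\end{lemma}
See Appendix~\ref{app:reg} for the proof.

The \emph{test game} $\Gamma_N$ is the direct sum of the components over all assignments of the roles, both signs $\varsigma$, and both scales $\beta\in\{\beta_0,\beta_0/2\}$. Each component has its own variables, and each agent adds up its costs. We take $\U_i$ to be the unit ball. By Lemma~\ref{lem:reg}, $\Gamma_N$ is a semi-algebraic game that satisfies Assumption~\ref{ass:coco} and has $\U^\star=\{0\}$. It depends only on $N$.

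\begin{theorem}[One game defeats all non-additive schemes]\label{thm:game}
Apply any linear scheme with non-additive mean lags to the map of $\Gamma_N$. For every sufficiently large integer $P$, there is a trajectory whose decisions and copies are $P$-periodic and have norm $O(1/P)$. The decisions have minimal period $P$.
\end{theorem}
Appendix~\ref{app:orbits} constructs these trajectories. For large $P$ they lie in the interior of $\U$, so the projections in \eqref{eq:outer} do not affect them.

\subsection{Necessary and Sufficient Condition}
\begin{theorem}[Mean-lag criterion]\label{thm:criterion}
For a linear assembly layer coupled to \eqref{eq:outer}, the following are equivalent.
\begin{enumerate}
\item[(i)] The mean lags are additive.
\item[(ii)] There is $\eta_0>0$, depending only on the layer, such that the iteration solves every problem satisfying Assumption~\ref{ass:coco}, in all block dimensions, for every $\eta\in(0,\eta_0]$.
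\item[(iii)] The iteration solves $\Gamma_N$ for at least one $\eta>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement (ii) implies (iii) by Lemma~\ref{lem:reg}, and (iii) implies (i) by Theorem~\ref{thm:game}. Under (i), all agents sample one common curve in $\U$, each with its own time shift, up to errors controlled by second differences of the decisions. Appendix~\ref{app:suff} shows that these second differences are square summable and deduces (ii).
\end{proof}

Combining Lemma~\ref{lem:lag} with Theorem~\ref{thm:game} answers the question raised in the introduction.

\begin{corollary}[No finite budget suffices for D+LI]\label{cor:dli}
Under Assumption~\ref{ass:graph}, for every $T\ge1$ and every $\eta>0$, the iteration \eqref{eq:outer}, \eqref{eq:dli} on $\Gamma_N$ has nonconstant periodic orbits in every neighborhood of the unique equilibrium. This remains true with exact local substitution.
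\end{corollary}

\begin{remark}[Scope]
Theorem~\ref{thm:game} concerns time-invariant linear schemes with one evaluation of $g_i$ per step. It shows that the equilibrium is not even locally attracting, but it does not assert that the periodic orbits attract. The test map is Lipschitz and nonsmooth. The theorem leaves room for convergence on narrower classes, such as the affine saddle map simulated in~\cite{dli}. Part (ii) of Theorem~\ref{thm:criterion} gives convergence to the solution set, hence to a point when the solution is unique.
\end{remark}

\section{Worst-Case Accuracy of D+LI}
We now quantify what a finite budget achieves. Let $\mathcal R(K,T)$ be the supremum of the residual $|u^K-G(u^K)|$ for the iteration \eqref{eq:outer}, \eqref{eq:dli}. The supremum runs over all block dimensions, all problems satisfying Assumption~\ref{ass:coco} with each $\U_i$ contained in the unit ball, and all initial values $u^0,s_1^{-1},\dots,s_N^{-1}\in\U$. These problems need not be games.

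\begin{theorem}[Exact order of the residual]\label{thm:floor}
Under Assumption~\ref{ass:graph}, fix $\eta\in(0,1]$. There are $c,C>0$, depending only on $W$ and $\eta$, such that
\[
c\,\bigl(K^{-1/2}+\sigma^T\bigr)\le\mathcal R(K,T)\le C\,\bigl(K^{-1/2}+\sigma^T\bigr)\qquad\text{for all }K,T\ge1.
\]
In addition, for every $T$ there is a linear, strongly monotone, $1$-cocoercive map whose solution is exponentially unstable under the iteration.
\end{theorem}
Both bounds are established in Appendix~\ref{app:floor}.

Thus the least budget that guarantees an eventual residual of at most $\epsilon$ is
\[
T=\frac{\log(1/\epsilon)}{\log(1/\sigma)}+O(1).
\]
Likewise, $T=\tfrac12\log K/\log(1/\sigma)+O(1)$ rounds per step are necessary and sufficient to retain the full-information order $K^{-1/2}$ at horizon $K$.

\section{Examples}
Let $L^+$ be the pseudoinverse of $L$, and let $R_{ij}:=L^+_{ii}+L^+_{jj}-2L^+_{ij}$ be the effective resistance, which is positive for $i\ne j$.

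\paragraph{D+LI with one round.}
For $T=1$, \eqref{eq:dlilag} gives $\tau_{ij}=N-1+(N/\alpha)(L^+_{jj}-L^+_{ij})$. Hence $\chi_{ij}=NR_{ij}/\alpha$, the commute time of the random walk $W$.

\paragraph{Consensus gradient play.}
Let $s_{\cdot j}^{k+1}=Ws_{\cdot j}^k-\eta e_jv_j^k$ and $u_j=s_{jj}$. The expansion
\[
[(zI-W)^{-1}]_{ij}=\frac1{N(z-1)}+\frac{L^+_{ij}}{\alpha}+O(z-1)
\]
shows that this is a linear scheme with $\chi_{ij}=NR_{ij}/\alpha$. Theorem~\ref{thm:game} applies for every $\eta>0$. Passing $v_j$ through a local momentum or optimistic filter with positive static gain changes only $p_j$, so the conclusion persists.

\paragraph{Cyclic block updates.}
A sweep in the order $1,\dots,N$ is a linear scheme with $h_{ij}(z)=z$ for $j<i$ and $h_{ij}=1$ otherwise. Hence $\chi_{ij}=-1$ for $i\ne j$. With $g$ the map of $\Gamma_N$, the operator $I-g$ is therefore a single firmly nonexpansive semi-algebraic operator on which cyclic block updates fail for every constant stepsize. Some hypothesis beyond nonexpansiveness is thus unavoidable in the constant-step result of~\cite{cwy}.

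\paragraph{Flooding and lag correction.}
Suppose that blocks travel one hop per step and that agents use the freshest values. Then $\tau_{ij}$ is the hop distance, and the criterion fails. It holds if every agent, including the owner, deliberately uses values of one common age. More generally, any layer becomes additive if each agent $i$ knows its lags and replaces $s_{ij}^k$ by $s_{ij}^k+\tau_{ij}(s_{ij}^k-s_{ij}^{k-1})$ when evaluating $g_i$.

\section{Conclusion}
A stable linear assembly layer solves all cocoercive problems on compact convex product sets with a constant stepsize exactly when its mean lags are additive, and one semi-algebraic game detects every violation. Increasing the D+LI budget shrinks the violation geometrically but never removes it. The potential in the finite-budget theorem of~\cite{dli} therefore cannot be replaced by cocoercivity, and the resulting worst-case residual has exact order $K^{-1/2}+\sigma^T$.

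\appendix

\section{Proof of Lemma~\ref{lem:lag}}\label{app:lag}
Fix $j$ and write $A=A_j$ and $e=e_j$. Define
\[
y_n:=e^\top A^n\one,\qquad q_n:=\one^\top A^n\one,\qquad \pi_n:=e^\top W^ne .
\]
The spectrum of $W$ lies in $(0,1]$, and $e$ is not parallel to $\one$. Hence $\pi_n$ is nonincreasing, $\pi_0=1$, and $N\pi_n>1$.

Iterating $A=W-ee^\top$ gives $A^n\one=\one-\sum_{m<n}y_mW^{n-1-m}e$. Therefore
\begin{equation}\label{eq:renewal}
y_n=1-\sum_{m<n}\pi_{n-1-m}\,y_m,\qquad
q_n-Ny_n=\sum_{m<n}(N\pi_{n-1-m}-1)\,y_m .
\end{equation}
Subtracting consecutive instances of the first identity yields
\[
y_n=\sum_{m\le n-2}(\pi_{n-2-m}-\pi_{n-1-m})\,y_m\qquad(n\ge1).
\]
Since $y_0=1$, all $y_n$ are nonnegative, and then so are all $q_n-Ny_n$. By \eqref{eq:dlilag},
\begin{equation}\label{eq:column}
\sum_i\tau_{ij}-N\tau_{jj}=\sum_{m\ge1}(q_{mT}-Ny_{mT})\ge q_T-Ny_T\ge0 .
\end{equation}

Next, $A\succeq\one\one^\top/N-ee^\top$, and the latter matrix has extreme eigenvalues $\pm\sqrt{1-1/N}$. Thus $\|A\|_2=\lambda_{\max}(A)>0$. Choose $j$ with $\|A_j\|_2=\sigma$. The matrix $A$ is irreducible with nonnegative off-diagonal entries, so it has a positive unit eigenvector $\phi$ for the eigenvalue $\sigma$. For even $m$, the matrix $(I-A)A^m$ is positive semidefinite, and hence
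\[
y_m=\one^\top(I-A)A^m\one\ge(1-\sigma)\sigma^m(\phi^\top\one)^2 .
\]
In \eqref{eq:renewal} with $n=T$, keep only the term with even $m\in\{T-1,T-2\}$. This gives
\[
q_T-Ny_T\ge(N\pi_1-1)(1-\sigma)(\phi^\top\one)^2\sigma^T .
\]
The sum $\sum_{i,j}\chi_{ij}$ is twice the sum over $j$ of the left side of \eqref{eq:column}, which proves the bound. Exact local substitution replaces $\tau_{jj}=\sum_{m\ge1}y_{mT}\ge0$ by $0$, and this can only increase each $\chi_{ij}$. \qed

\section{Proofs for the Test Game}
\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
\emph{The map $f$ is $\frac1{16}$-cocoercive.}
The map $f$ is Lipschitz. It suffices to prove $\langle Df\,\delta,\delta\rangle\ge\frac1{16}|Df\,\delta|^2$ almost everywhere, since $I-f/8$ then has derivative of norm at most $1$ and is nonexpansive.

Take a point with $|\xi|\ne t^4$ and $\zeta\notin\{0,1/16\}$, and write $\delta=(x,v)$. The derivative $B$ of $\Pi_t$ at $\xi$ is symmetric, with $0\preceq B\preceq I$. Put $X:=t|Bx|$ and $Y:=|x-Bx|$. The $\xi$-derivative of the first entry of $f$ is
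\[
Mx=(\ii t+t^2)Bx+x-Bx .
\]
Since $\langle\ii Bx,x\rangle=\langle\ii Bx,x-Bx\rangle$, we have
\[
\langle Mx,x\rangle\ge X^2+Y^2-XY\ge\tfrac12(X^2+Y^2),\qquad |Mx|\le\sqrt{1+t^2}\,X+Y .
\]
If $\zeta\notin[0,1/16]$, then $Df\,\delta=(Mx,v)$, and the required inequality follows.

Otherwise $Df\,\delta=(Mx+bv,\ 6t^5v)$, where
\[
b=(\ii+2t)\Pi_t\xi+4t^3(\ii t+t^2)e-4t^3e .
\]
Here $e=\xi/|\xi|$ outside the disk and $e=0$ inside it. The first two terms of $b$ have total norm at most $6t^4$, so $|b|\le5t^3$. Also $Be=0$, which gives $|\langle e,x\rangle|\le Y$. Using $|x|\le X/t+Y$, we obtain
\[
|\langle b,x\rangle v|\le t^3(6X+5Y)|v|\le\tfrac14(X^2+Y^2)+64t^6v^2 .
\]
As $t\le1/16$, it follows that
\[
\langle Df\,\delta,\delta\rangle\ge\tfrac14(X^2+Y^2)+2t^5v^2,\qquad
|Df\,\delta|^2\le4(X^2+Y^2)+5t^5v^2 .
\]
This proves the claim. Note also that $f$ vanishes only at the origin.

\emph{The component.}
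The function $\psi$ is homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. Fix $\varepsilon\le1/32$ so small that $\Phi_0-\frac14|w_1|^2$ is strongly convex in $(w,y)$, for both values of $j$ and of $\varsigma$. Then
\[
\Phi_1:=\Phi-\tfrac14|x_1-x_2|^2
\]
is nonnegative and convex, vanishes at $0$, and has a Lipschitz gradient. That gradient is therefore cocoercive. Each cost is convex and continuously differentiable in its owner's block, and all the maps involved are semi-algebraic.

Let $\Delta$ denote the difference of values at two points. Writing $\Delta x_1=\Delta x_2+\Delta(x_1-x_2)$ and applying Young's inequality gives
\begin{equation}\label{eq:coco}
\beta^{-1}\langle\Delta g,\Delta u\rangle\ge
\tfrac14|\Delta(x_1-x_2)|^2+\langle\Delta\nabla\Phi_1,\Delta u\rangle
+\bigl(\tfrac{\varepsilon}{16}-\varepsilon^2\bigr)|\Delta f(x_2)|^2 .
\end{equation}
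The right side is at least an absolute constant times $|\beta^{-1}\Delta g|^2$. Hence $g$ is $1$-cocoercive for all $\beta\le\beta_0$, with $\beta_0$ absolute.

Clearly $g(0)=0$. Suppose that $\langle g(u),u\rangle\le0$. Since $\langle\nabla\Phi_1(u),u\rangle\ge\Phi_1(u)$, \eqref{eq:coco} gives $x_1=x_2$, $f(x_2)=0$ and $\Phi_1(u)=0$. Thus $x_1=x_2=0$, $w=0$, $y=0$, $\omega\ge0$ and $(0,-\omega)\in\mathcal K$. It follows that $u=0$. \qed

\subsection{Proof of Theorem~\ref{thm:game}}\label{app:orbits}
We excite one component and leave the others at zero. Constants in this proof may depend on the scheme.

\emph{Step 1: choice of roles.}
We claim that the roles can be assigned so that the numbers $\nu_l:=\tau_{l2}-\tau_{lj}$ satisfy
\begin{equation}\label{eq:roles}
D:=\nu_1-\nu_2\ne0,\qquad\text{and}\qquad\nu_3=\nu_2\ \text{ if }j=3 .
\end{equation}
Note that $\nu_j-\nu_2=\chi_{j2}$. If some round-trip lag is nonzero, label that pair $1,2$ and take $j=1$.

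Otherwise, choose any reference agent $2$. By non-additivity, there is a marker $j\ne2$ for which $\nu_l$ is not constant in $l$. Choose the driver so that $\nu_1\ne\nu_2$. Since $\nu_j=\nu_2$, the marker is a third agent, and \eqref{eq:roles} holds.

\emph{Step 2: rotating trajectories.}
Let $z=e^{-\ii\theta}$ with $\theta\ne0$ small, so that $z$ is not an eigenvalue of any state matrix. Consider a complex coordinate owned by agent $n$. From a suitable initial state, the input $-p_n(z)az^k$ produces the decision $az^k$ and the copies $h_{ln}(z)az^k$.

A real coordinate can be held at any constant value, with exact copies and zero input. Indeed, a finitely supported input that cancels all poles other than $z=1$ leaves all outputs eventually equal to one nonzero constant. We start from a multiple of the state so reached.

We look for a trajectory on which $\zeta_1=\zeta_2=t$ and $\omega$ are constant, and
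\[
\xi_2^k=rz^k,\qquad \xi_n^k=r\bigl(1+(z-1)X_n\bigr)z^k\quad(n\in\{1,j\}),\qquad y^k=r(z-1)Yz^k,
\]
with $r>0$. Agent $l$ then sees $(w,y)$ as $r(z-1)z^kV_l$, where $V_l$ has entries
\[
h_{ln}(z)X_n+\frac{h_{ln}(z)-h_{l2}(z)}{z-1}\quad(n\in\{1,j\}),\qquad\text{and}\qquad h_{l2}(z)Y .
\]
These entries extend analytically to $z=1$, where they equal $X_n+\tau_{l2}-\tau_{ln}$ and $Y$.

Write $\partial$ for real gradients, regarded as complex numbers. The function $\Phi_0$ is invariant under rotations and homogeneous of degree two. Hence $\partial\Phi_0(cV)=c\,\partial\Phi_0(V)$ for every $c\in\mathbb C$. Finally, put
\[
m_l(z):=\frac{p_l(z)}{\beta(z-1)},\qquad\mu_l:=m_l(1)=\frac1{\beta\eta_l}>0 .
\]

\emph{Step 3: the agents other than the driver.}
Step~5 will ensure that these agents see a point of $\mathcal K$, so that the cone term exerts no force on them. Their equations for $\xi_2$, for $y$, and (if $j=3$) for $\xi_3$ are then
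\begin{equation}\label{eq:followers}
\begin{gathered}
m_2=\sum_{n\in\{1,j\}}\partial_{w_n}\Phi_0(V_2),\qquad
m_2\,(z-1)Y+\partial_y\Phi_0(V_2)=0,\\
m_3\,\bigl(1+(z-1)X_3\bigr)+\partial_{w_3}\Phi_0(V_3)=0 .
\end{gathered}
\end{equation}
At $z=1$, choose real $X$ and $Y=Y_0$ so that $V_2$ has the entries
\[
w_1=y=\mu_2\quad\text{if }j=1,\qquad\qquad w_1=\mu_2+\mu_3,\quad w_3=y=-\mu_3\quad\text{if }j=3 .
\]
If $j=3$, then \eqref{eq:roles} shows that $V_3$ is also real, with $w_3=y=-\mu_3$. At a real point with $w_j=y\ne0$, the function $\psi$ is smooth and vanishes to third order. It therefore contributes neither to \eqref{eq:followers} nor to its linearization, and the chosen values solve \eqref{eq:followers}.

In the homogeneous linearized system, the second equation gives $\delta Y=\delta X_j$. The third, if present, then gives $\delta X_3=0$, and the first gives $\delta X_1=0$. By the real implicit function theorem, \eqref{eq:followers} has a solution $(X,Y)$ within $O(\theta)$ of the chosen one. This solution does not depend on $r$, $t$ or $\omega$.

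\emph{Step 4: the driver's complex equation.}
At $z=1$, the driver's view $V_1$ is real, with $w_j-y=D$ and $y=Y_0\ne0$. Since $\partial_{w_1}\Im(\bar w_1y)=-\ii y$, we have there
\[
\mu_1+\partial_{w_1}\Phi_0(V_1)=M-\ii\varsigma\varepsilon q,\qquad q:=\frac{D^2Y_0}{|V_1|^2}\ne0 .
\]
Here $M=\mu_1+\mu_2+2D$ if $j=1$, and $M=\mu_1+\mu_2+\mu_3+\chi_{12}$ if $j=3$. Neither $M$ nor $q$ depends on $\varsigma$.

Choose $\beta\in\{\beta_0,\beta_0/2\}$ so that $M\ne0$. Then choose the sign of $\theta$ so that $M\theta>0$, and choose $\varsigma$ so that $\varsigma q\theta>0$. With these choices, the number
\[
\lambda:=-\frac{z-1}{\varepsilon h_{12}}\Bigl[m_1\,\bigl(1+(z-1)X_1\bigr)+\partial_{w_1}\Phi_0(V_1)\Bigr]
=\varsigma q\theta+\ii\,\frac{M\theta}{\varepsilon}+O(\theta^2)
\]
has positive real and imaginary parts, both of exact order $|\theta|$.

Write $\varpi:=t^4/(r|h_{12}|)$. If $0<t<1/16$ and $0<\varpi<1$, the first entry of $f$ at the driver's copy of $x_2$ equals
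\[
rh_{12}z^k\bigl(1-\varpi(1-\ii t-t^2)\bigr).
\]
If $j=1$, Step~5 will make the $\xi_1$-gradient of the cone term equal to $\varepsilon t^6$ times the unit vector along the driver's view of $w_j-y$. If $j=3$, that gradient is zero. In both cases it can be written as $\varepsilon rh_{12}z^k\varpi t^2\kappa$, where $|\kappa|\le1$ and $\kappa$ depends only on $\theta$. The equation for $\xi_1$ thus becomes
\begin{equation}\label{eq:driver}
\varpi\bigl(1-\ii t-(1+\kappa)t^2\bigr)=1-\lambda .
\end{equation}
The bracket has argument $-t+O(t^2)$ and modulus $1+O(t^2)$. Matching arguments by the intermediate value theorem, and then matching moduli, solves \eqref{eq:driver} with
\[
t=\Im\lambda+O(\theta^2)\in(0,\tfrac1{16}),\qquad \varpi=1-\Re\lambda+O(\theta^2)\in(0,1).
\]
This fixes $t$, of exact order $|\theta|$, and $r=t^4/(\varpi|h_{12}|)$, of exact order $\theta^4$.

\emph{Step 5: the real coordinates.}
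Let $n_l$ be the modulus of $w_j-y$ as seen by agent $l$. It does not depend on $k$. By Steps 3 and 4,
\[
n_1=r|z-1|\bigl(|D|+O(\theta)\bigr)
\]
has exact order $|\theta|^5$, whereas $n_l=O(\theta^6)$ for the other agents of the component. Set
\[
v:=n_1-2\varepsilon t^6,\qquad \omega:=t-v .
\]
For small $\theta$ we have $\omega>0$, and $n_l<v<n_1$ for $l\ne1$. The other agents therefore see a point of $\mathcal K$, as assumed in Step~3. Agent $2$'s gradients in $\zeta_2$ and $\omega$ vanish.

On the region $0<v<|x|$, we have $\frac12\dist((x,v),\mathcal K)^2=\frac14(|x|-v)^2$. At the driver's view, the gradient of this function is $\varepsilon t^6(x/|x|,-1)$, as assumed in Step~4. The driver's gradient in $\zeta_1$ is then $\beta(-\varepsilon t^6+\varepsilon t^6)=0$.

All equations of the scheme now hold for every $k$. Taking $|\theta|=2\pi/P$ gives the required trajectory. \qed

\section{Proof of Sufficiency in Theorem~\ref{thm:criterion}}\label{app:suff}
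Assume that $\tau_{ij}=a_i+b_j$. Below, $C$ denotes constants that depend only on the layer. Constants in $O(\cdot)$ may also depend on the problem, the stepsize and the initial state, but not on $k$ or $K$.

Put $u^k:=u^0$ for $k<0$, and let $u(t)$ be the piecewise linear interpolation of the decisions. Define
\[
d^k:=u^{k+1}-u^k,\qquad c^k:=d^k-d^{k-1},\qquad S_K:=\sum_{k=1}^K|c^k|^2 .
\]
The sequences $d^k$, $c^k$ and $v^k$ are bounded, because $\U$ is compact.

\emph{Step 1: a common curve.}
Define $w(t)\in\U$ by $w_j(t):=u_j(t-b_j)$, and put $y(t):=g(w(t))$. Both curves are Lipschitz. Cocoercivity gives
\begin{equation}\label{eq:curve}
\langle y'(t),w'(t)\rangle\ge|y'(t)|^2\qquad\text{for almost every }t .
\end{equation}
Stability of the layer gives a number $\varrho<1$ such that
\[
|h_{ij}^m|\le C\varrho^m,\qquad s_{ij}^k=\sum_{m\ge0}h_{ij}^mu_j^{k-m}+O(\varrho^k).
\]
For every real $x$, integrating $u'-d^k$ shows that
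\[
|u(k-x)-u^k+xd^k|\le|x|\sum_{|l-k|\le|x|+1}|c^l| .
\]
Apply this with $x=m$ and with $x=\tau_{ij}$. Since $\sum_mh_{ij}^m=1$ and $\sum_mmh_{ij}^m=\tau_{ij}$, the affine terms cancel, and
\[
|s_{ij}^k-u_j(k-\tau_{ij})|\le\sum_l\gamma_{k-l}|c^l|+O(\varrho^k).
\]
Here $\gamma_n\ge0$ depends only on the layer and decays geometrically in $|n|$.

By additivity, $u_j(k-\tau_{ij})=w_j(k-a_i)$. The projection onto $\U$ is nonexpansive and $g$ is $1$-Lipschitz. By the Cauchy--Schwarz inequality and the boundedness of $c^l$, we obtain
\begin{equation}\label{eq:eps}
v_i^k=y_i(k-a_i)+\epsilon_i^k,\qquad\sum_{k=0}^K|\epsilon^k|^2\le CS_K+O(1).
\end{equation}

\emph{Step 2: summability of the second differences.}
By \eqref{eq:outer}, $-d^k-\eta v^k\in N_\U(u^{k+1})$. Monotonicity of $N_\U$ gives
\[
\langle c^k+\eta(v^k-v^{k-1}),d^k\rangle\le0\qquad(k\ge1).
\]
Since $2\langle c^k,d^k\rangle=|d^k|^2-|d^{k-1}|^2+|c^k|^2$, summation yields
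\begin{equation}\label{eq:SK}
\tfrac12S_K\le-\eta\sum_{k=1}^K\langle v^k-v^{k-1},d^k\rangle+O(1).
\end{equation}
Insert \eqref{eq:eps} into the sum. After summation by parts, the errors contribute
\[
-\sum_{k=1}^K\langle\epsilon^{k-1},c^k\rangle+O(1)\ge-CS_K-O(1).
\]
The curve $y$ contributes
\[
\sum_i\int_{-a_i}^{K-a_i}\langle y_i'(t),u_i'(t+a_i+1)\rangle\,dt
=\int_0^K\langle y'(t),w'(t)+q(t)\rangle\,dt+O(1),
\]
where $q_i(t):=u_i'(t+a_i+1)-u_i'(t-b_i)$. We have $|q(t)|\le C\sum_{|l-t|\le C}|c^l|$, and hence $\int_0^K|q|^2\le CS_K+O(1)$. By \eqref{eq:curve}, the last integrand is at least
\[
|y'|^2-|y'||q|\ge-\tfrac14|q|^2 .
\]
Thus \eqref{eq:SK} becomes $(\frac12-C\eta)S_K\le O(1)$. For $\eta\le\eta_0:=1/(4C)$, the sums $S_K$ are bounded, and so $c^k\to0$.

\emph{Step 3: convergence.}
For each fixed $n$, we have $u^{k+n}-u^k=nd^k+o(1)$ as $k\to\infty$. Hence $\limsup_k|d^k|\le\operatorname{diam}(\U)/n$ for every $n$, and $d^k\to0$. It follows that $s_i^k-u^k\to0$ and then that $u^k-G(u^k)\to0$. Every cluster point therefore lies in $\U^\star$, and compactness gives $\dist(u^k,\U^\star)\to0$. \qed

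\section{Proof of Theorem~\ref{thm:floor}}\label{app:floor}
\subsection{Upper bound}
Define
\[
r^k:=u^k-G(u^k),\qquad E_k^2:=\sum_i|s_i^k-u^k|^2,\qquad V_k:=|r^k|^2+4E_k^2 .
\]
Let $D:=2\sqrt N\ge\operatorname{diam}\U$ and $\delta:=(1+\sqrt N)\sigma^T$. Since $|r^K|\le D$, we may assume that $\delta^2\le1/32$.

By \eqref{eq:outer}, $u^{k+1}=G(u^k)+\epsilon^k$ with $|\epsilon^k|\le E_k$. By \eqref{eq:dli},
\begin{equation}\label{eq:E}
E_{k+1}\le\sigma^T\bigl(E_k+\sqrt N\,|u^{k+1}-u^k|\bigr)\le\delta(|r^k|+E_k)\le\delta\sqrt{2V_k}.
\end{equation}
As $E_0\le\delta D$, induction gives $E_k\le D$ and $V_k\le5D^2$.

For $\eta\le1$, $G$ is a composition of two firmly nonexpansive maps. Hence
\begin{equation}\label{eq:avg}
|Gx-Gx'|^2\le|x-x'|^2-\tfrac12|(x-Gx)-(x'-Gx')|^2 .
\end{equation}
Apply \eqref{eq:avg} to $u^{k+1}$ and $u^k$, and write $\Delta r:=r^{k+1}-r^k$. This gives $2\langle\Delta r,\epsilon^k-r^k\rangle\ge\frac32|\Delta r|^2$, and therefore
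\[
|r^{k+1}|^2\le|r^k|^2+2|\Delta r|E_k-\tfrac12|\Delta r|^2\le|r^k|^2+2E_k^2 .
\]
Together with \eqref{eq:E}, this yields
\begin{equation}\label{eq:V}
V_{k+1}\le(1+8\delta^2)V_k .
\end{equation}

Next apply \eqref{eq:avg} to $u^k$ and a solution $u^\star$. For $k\ge1$, using \eqref{eq:E} and Young's inequality, we get
\begin{align*}
\tfrac12V_k&\le|u^k-u^\star|^2-|u^{k+1}-u^\star|^2+2DE_k+2E_k^2\\
&\le|u^k-u^\star|^2-|u^{k+1}-u^\star|^2+\tfrac14V_{k-1}+16D^2\delta^2 .
\end{align*}
Let $n:=\min\{K,\lfloor\delta^{-2}\rfloor\}$. Summing over $K-n<k\le K$ gives $\sum_kV_k\le9D^2+64nD^2\delta^2$. By \eqref{eq:V}, $V_K\le e^8V_k$ throughout this range. Thus
\[
|r^K|^2\le e^8D^2\bigl(9/n+64\delta^2\bigr),
\]
which proves the upper bound.

\subsection{Lower bound and instability}
Constants in this subsection depend only on $W$ and $\eta$. Let each $\U_i$ be the unit disk in $\mathbb C$, and put
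\[
g(u):=(Q+\lambda I)u,\qquad Q:=\tfrac{1+\ii}{4}\bigl(I-\one\one^\top/N\bigr).
\]
The matrix $Q$ is $2$-cocoercive. If $\Re\lambda\ge2|\lambda|^2>0$, so is $\lambda I$, and then $g$ is $1$-cocoercive and strongly monotone.

Let $H(z):=[h_{ij}(z)]$, and let $\circ$ denote the entrywise product. The decisions $u^k=\frac12xz^k$ and the copies $s_{ij}^k=\frac12h_{ij}(z)x_jz^k$ solve the unprojected iteration if
\begin{equation}\label{eq:wave}
\frac{z-1}{\eta}\,x+\bigl((Q+\lambda I)\circ H(z)\bigr)x=0 .
\end{equation}
Normalize $\one^\top x=N$. At $z=1$, \eqref{eq:wave} has the solution $(x,\lambda)=(\one,0)$. The linearization there, $(\delta x,\delta\lambda)\mapsto Q\,\delta x+\delta\lambda\,\one$, is invertible and does not depend on $T$. By \eqref{eq:dlilag}, $H$ is analytic and bounded on a fixed disk around $1$, uniformly in $T$. The implicit function theorem therefore applies uniformly in $T$.

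Write $z=e^s$. Differentiating \eqref{eq:wave} and multiplying by $\one^\top$ gives
\[
x=\one+O(|s|),\qquad
\lambda=-\bigl(\eta^{-1}+(1+\ii)\bar\chi\bigr)s+O(|s|^2),\qquad
\bar\chi:=\frac1{8N^2}\sum_{i,j}\chi_{ij}.
\]
By Lemma~\ref{lem:lag} and \eqref{eq:dlilag}, $c_0\sigma^T\le\bar\chi\le C_0$ for positive constants $c_0,C_0$. Take $s=\ii\theta-B\theta^2$, with $\theta>0$ small, $B\ge0$ and $B\theta\le1$. Then
\begin{equation}\label{eq:margin}
\Re\lambda-2|\lambda|^2\ge\bar\chi\theta+(B/\eta-C_1)\theta^2,\qquad|\lambda|\ge\frac{\theta}{2\eta},
\end{equation}
where $C_1$ does not depend on $B$. For a small constant $c_1>0$, the first lower bound is nonnegative in each of the two cases
\[
B=0,\quad\theta=c_1\sigma^T;\qquad\qquad B=\eta C_1,\quad\theta=c_1K^{-1/2}.
\]
In both cases $|z|\le1$, and $|z|^K$ is bounded below by a positive constant. The decisions, the copies (including $s^{-1}$) and the points $u^k-\eta g(u^k)$ have entries of modulus at most $\frac12+O(\theta)$. Hence no projection is active, and
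\[
|u^K-G(u^K)|=\eta|g(u^K)|\ge\frac{\eta}{\sqrt N}\,|\one^\top g(u^K)|
=\frac{\eta\sqrt N}{2}\,|\lambda|\,|z|^K\ge c\,\theta .
\]
The two cases together prove the lower bound.

Finally, fix $T$ and take $s=\ii\theta+\theta^2$. Then $\Re\lambda-2|\lambda|^2=\bar\chi\theta+O(\theta^2)$ is positive for small $\theta>0$, while $|z|>1$. The iteration, which is linear near the solution, thus has an eigenvalue outside the unit disk. \qed

\end{document}
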